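# The Price of Approximate Low Rank in Online Assortment with Dual Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer who models user–item interactions by a low-rank matrix always discards something. We determine what the discarded part costs in the assortment model of Lee, Sun and Liu, which has $d_1$ user features and $d_2$ item features. If the utilities are within $\alpha$ of a rank-$r$ model, general misspecification theory multiplies the loss $\alpha T$ by the square root of a dimension. We show that the true price depends on the user population. For a known smooth user law there is no such factor. One policy, knowing neither $r$ nor $\alpha$, has regret $\tilde O(\sqrt{\{r(d_1+d_2)+d_2\sqrt{d_1}\}T}+\alpha T)$. For categorical users this is impossible. Even when the latent subspace is revealed, the price is $\sqrt{d_2\alpha}\,T^{3/4}$, until the full-rank rate is reached. For fixed capacity and polynomially long horizons, both rates are minimax optimal up to logarithmic factors.

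***Keywords—*** Assortment selection, low-rank approximation, minimax regret, misspecification, rank adaptation

## 1 Introduction

An online retailer observes features of each customer and each product, and must learn how they interact while it sells. Lee, Sun and Liu (2024) formalize this as the Low-rank Online Assortment with Dual-contexts (LOAD) problem. Item $i$ has utility $p_i^\top\Phi q$ for user $q$, choices follow the multinomial logit (MNL) model, and $\Phi$ has rank $r$. Their policy estimates the singular subspaces and truncates the remainder. Its regret is $\tilde O((d_1+d_2)r\sqrt T)$, with constants depending on the smallest nonzero singular value.

Their experiments also include matrices that are only approximately low-rank, which their theory does not cover. We ask what regret is achievable there. If truncation changes the utilities by $\alpha$, a platform that knows the truncated matrix loses $\tilde O(\alpha T)$. A platform that must learn it could lose much more. Their regret bound multiplies the truncation error by the square root of the reduced dimension, and such a factor is unavoidable in general misspecified linear bandits. Here, however, the discarded part is itself bilinear.

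We give two answers. For smooth users, such as Gaussian ones, the minimax regret is, up to logarithms,
$$
\min\Big\{\sqrt{\mathfrak d_rT}+\alpha T,\ \sqrt{d_1d_2T}\Big\},\qquad \mathfrak d_r:=r(d_1+d_2)+d_2\sqrt{d_1}.
$$
Our Expand–Screen–Fit (ESF) policy attains this for all $r$ and $\alpha$ at once (Theorems 1 and 2). It needs no singular value or incoherence condition, and the catalog size enters only through logarithms.

For users who belong to one of $d_1\le d_2$ types, the error is amplified. With fixed rank $r\ge3$ and the latent subspace revealed, the minimax regret is, up to logarithms,
$$
\min\Big\{\sqrt{d_2T}+\sqrt{d_2\alpha}\,T^{3/4},\ \sqrt{d_1d_2T}\Big\}
$$
(Theorem 3). So an error of $d_1/\sqrt T$ removes the whole benefit of low rank, however large $d_2$ is.

The difference comes from leftover randomness. ESF looks at each user only through a low-dimensional projection. For smooth users, the remaining coordinates form a randomized experiment on the discarded part of $\Phi$. This lets the policy certify that this part is small, and remove its influence on the rest. For categorical users the projection can identify the type, and the discarded part can conceal the signal.

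### 1.1 Related Work

- **Contextual assortment and low-rank bandits.** Ignoring rank, finite-catalog methods give the rate $\sqrt{d_1d_2T}$ (Oh and Iyengar, 2021). The low-rank bounds of Jun et al. (2019) and Kang et al. (2022) depend on the smallest singular value. Cai et al. (2023) adapt to unknown rank with linear rewards. Liu et al. (2026) obtain a rank-adaptive minimax rate when actions are drawn afresh from a full-dimensional density, which excludes a fixed catalog. Lee et al. (2023) and Jedra et al. (2024) study categorical users with featureless items. We know of no earlier minimax rate for approximate low rank with features on both sides.

- **Misspecified bandits.** Du et al. (2020) and Lattimore et al. (2020) establish the square-root amplification using nearly orthogonal features. Foster et al. (2020) adapt to an unknown error level at that price. Theorem 3(b) also uses nearly orthogonal features, but must keep the utilities exactly bilinear.

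- **Borrowed tools.** The term $d_2\sqrt{d_1}$ is the sample size that Kong, Valiant and Brunskill (2020) found necessary and sufficient for estimating the optimal value with Gaussian contexts and $d_2$ unrelated arms. Our screening statistic is a version of theirs, and Lemma 10 is a regret version of their lower bound. Score-based subspace estimation follows Kang et al. (2022). Elimination by levels goes back to Auer (2002), and our data collection resembles Zanette et al. (2021). Theorem 3(a) uses the perceptron cover of Zhang (2002) and exponential weights with linear estimates (Auer et al., 2002; Bubeck et al., 2012).

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_V^2=x^\top Vx$. The projections onto a subspace $E$ and its complement are $P_E$ and $P_E^\perp$. A variable $Z$ is $a$-sub-Gaussian if $\mathbb Ee^{xZ}\le e^{a^2x^2/2}$ for all $x$. Put $L=\log(3NTd_1d_2)$, where $N$ is the number of items, and let $\tilde O$ hide powers of $L$. The constants $c,C>0$ depend only on the capacity $K$ and on the constants $\sigma,B$ of Section 4.1.

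## 2 Problem Formulation

Item $i\in[N]$ has known features $p_i\in\mathbb R^{d_2}$ and revenue $r_i\in[0,1]$. Users $q_t\in\mathbb R^{d_1}$ are i.i.d. with law $\mu$, whitened so that $\mathbb Eqq^\top=I$. The utility of item $i$ is
$$v_i(q)=\theta_i^\top q,\qquad \theta_i=\Phi^\top p_i,$$
where $\Phi\in\mathbb R^{d_2\times d_1}$ is unknown and may have any rank.

After seeing $q_t$, the platform offers $S_t\in\mathcal S=\{S\subseteq[N]:|S|\le K\}$. Offered $S$, a user chooses $i\in S\cup\{0\}$ with probability $\pi_i(S,v)=e^{v_i}/(1+\sum_{j\in S}e^{v_j})$, where $v_0=0$. Let $y_i$ be the indicator of this choice. The expected revenue is $R(S,v)=\sum_{i\in S}r_i\pi_i(S,v)$. Since $\partial_iR=\pi_i(r_i-R)$,
$$|R(S,v)-R(S,v')|\le\max_{i\in S}|v_i-v_i'|.\tag{1}$$
The regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big\{\max_{S\in\mathcal S}R(S,v(q_t))-R(S_t,v(q_t))\Big\}.$$

For $1\le r\le\min(d_1,d_2)$, we measure the distance to rank $r$ by
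$$\alpha_r=\min_{\dim E\le r}\ \max_{i\in[N]}\|P_E^\perp\theta_i\|.$$
This is the largest root-mean-square utility that any item loses under the best truncation.

## 3 Algorithm

ESF maintains a growing subspace $W\ni e_1$ of user directions, and we write $P=P_W$. It uses the known density $e^{-U}$ of the last $d_1-1$ user coordinates given the first (Assumption 2). The gradient $\nabla U$ is taken in those coordinates.

We may assume that the catalog spans $\mathbb R^{d_2}$. The Kiefer–Wolfowitz (1960) theorem gives probability weights $w_i$ on at most $d_2^2$ items such that, after a linear change of item coordinates,
$$\textstyle\sum_iw_ip_ip_i^\top=I,\qquad\max_i\|p_i\|^2\le d_2.\tag{2}$$
Let $\ell=C_0L$, where $C_0=C_0(K,\sigma,B)$ is sufficiently large, and set
$$\epsilon_m=\frac{2^{-m}}{\ell^2\sqrt{d_1d_2}},\quad \delta=\frac{\epsilon_0}{\ell\sqrt{d_2}},\quad n_0=\ell^7d_1^2d_2^3,\quad\lambda=d_1d_2^2,\quad\beta=\ell\sqrt{d_1+d_2}.$$
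All utility estimates $\hat v^m$ are clipped to $[-B,B]$.

### 3.1 Warm Start

Offer each singleton $\{i\}$ for $\lceil n_0w_i\rceil$ rounds. Let $\hat H_i$ be the average of $y_ip_iq^\top$ over those rounds, and put $\hat H=\sum_iw_i\hat H_i$. Let $\tilde\Phi$ minimize $F(X)-\langle\hat H,X\rangle$ subject to $\max_i\|X^\top p_i\|\le B$, where
$$\textstyle F(X)=\sum_iw_i\,\mathbb E\log(1+e^{p_i^\top Xq}).$$
Take the fewest leading right singular vectors of $\tilde\Phi$ that leave a remainder of Frobenius norm at most $2\delta$. Together with $e_1$ they span the initial $W$. Put $\hat v_i^0(q)=p_i^\top\tilde\Phi Pq$ and $Q_0=\mathbb R^{d_1}$.

### 3.2 Elimination and Data Collection

Level $m$ produces a set of users $Q_m$ and estimates $\hat v^m$. Starting from $\mathcal S_{-1}(q)=\mathcal S$, define for $q\in Q_m$
$$\mathcal S_m(q)=\Big\{S\in\mathcal S_{m-1}(q):R(S,\hat v^m(q))\ge\max_{S'\in\mathcal S_{m-1}(q)}R(S',\hat v^m(q))-2\epsilon_m\Big\}.\tag{3}$$
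The active set $A_m(q)$ is the union of these assortments. It is empty for $q\notin Q_m$, and $A_{-1}(q)=[N]$.

During level $m\ge1$, user $q$ is offered a member of $\mathcal S_k(q)$, where $k\le m-1$ is the last level with $q\in Q_k$. The round is *charged* $\epsilon_k$. All ties are broken in a fixed order.

Data are gathered by a routine COLLECT, whose inputs are a rule for choosing candidates in $A_{m-1}(q)$, a feature map $\phi$, and a threshold $\tau$. It starts with $\Gamma=I$ and lasts $n_m=\lceil G/\epsilon_m\rceil$ rounds, for a scale $G$ specified below. Whenever a candidate $i$ has $\|\phi(i,q)\|_{\Gamma^{-1}}>\tau$, it offers some $S\in\mathcal S_{m-1}(q)$ containing $i$, adds $\phi\phi^\top$ to $\Gamma$, and *records*
$$\tilde y=\hat v_i+\frac{y_i}{\pi_i(S,\hat v)}-\frac{y_0}{\pi_0(S,\hat v)},\qquad \hat v=\hat v^{m-1}(q).\tag{4}$$
With sums over the recorded rounds of this call, it returns $\Gamma$ and
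$$V=\lambda I+\sum_tp_{i_t}p_{i_t}^\top,\qquad\hat\Psi=V^{-1}\sum_t\tilde y_t\,p_{i_t}s_t^\top,\qquad s_t=P^\perp\nabla U(q_t).$$
The matrix $\hat\Psi$ estimates the discarded part $\Phi P^\perp$.

### 3.3 Expand, Screen and Fit

**Algorithm 1 (one run of ESF at scale $G$).** Start from the warm-start state. For $m=1,2,\dots$, put $\eta=\epsilon_m/\ell$, mark all items uncleared, and do the following.

1. Repeat $J=\lfloor\log_2N\rfloor+1$ times:
   - **Expand.** Call COLLECT with $\phi=p_i$ and $\tau=\eta/(16\beta)$. The only candidate is a uniformly random uncleared item of $A_{m-1}(q)$, if there is one. Add to $W$ the right singular vectors of $V^{1/2}\hat\Psi$ with singular value above $2\beta$.
   - **Screen.** Call COLLECT twice with $\phi=p_i$, $\tau=\eta/(\ell d_1^{1/4})$ and all active items as candidates. Item $i$ is *covered* if $\|p_i\|_{\Gamma^{-1}}\le\tau$ for both outputs. Clear it if it is covered and $\langle\hat\Psi_1^\top p_i,\hat\Psi_2^\top p_i\rangle\le\eta^2/4$.
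2. **Fit.** Call COLLECT with $\phi(i,q)=p_i(Pq)^\top$, viewed as a vector, $\tau=\eta$ and all active items as candidates. With $\bar q_t=\mathbb E[P^\perp q_t\mid Pq_t]$, set
$$\hat\vartheta=\Gamma^{-1}\sum_t\phi_t\big(\tilde y_t-p_{i_t}^\top\hat\Psi\bar q_t\big),\qquad\hat v_i^m(q)=\langle\hat\vartheta,\phi(i,q)\rangle.$$
3. Let $Q_m$ consist of those $q\in Q_{m-1}$ for which every $i\in A_{m-1}(q)$ is cleared and has $\|\phi(i,q)\|_{\Gamma^{-1}}\le\eta$. Apply (3).

ESF performs the warm start once and begins with $G=\sqrt T$. Whenever the charges of a run exceed $8\ell^2G$, it doubles $G$ and starts a new run. It never estimates a rank.

## 4 Theory

### 4.1 Assumptions

**Assumption 1 (Diverse users).** There is $\sigma\ge1$ such that $\mathbb P(|u^\top q|>x)\le2e^{-x^2/(2\sigma^2)}$ for every unit vector $u$ and $x>0$.

This is the sub-Gaussian condition of Lee, Sun and Liu, without their boundedness requirement.

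**Assumption 2 (Smooth users).** The law $\mu$ is known. Given its first coordinate, the rest of $q$ has density $e^{-U}$, where $U$ is $C^2$ and $\nabla^2U\preceq\sigma^2I$ in those coordinates.

The first coordinate may be an intercept. The condition covers the Gaussian users of their simulations. It also holds for any law convolved with Gaussian noise of variance at least $\sigma^{-2}$.

**Assumption 3 (Bounded utilities).** We have $\max_i\|\theta_i\|\le B$ and $\mathbb P(\max_i|v_i(q)|>B)\le T^{-14}$.

This plays the role of their lower bound on choice probabilities. It holds if $\max_i\|\theta_i\|\le B/(6\sigma\sqrt L)$.

### 4.2 Main Results

**Theorem 1 (Regret Bound of ESF).** *Under Assumptions 1–3, for every catalog and every $\Phi$,*
$$\mathcal R_T\le CL^{9/2}\min_r\Big\{\sqrt{\mathfrak d_rT}+\alpha_rT\Big\}+CL^7d_1^2d_2^3.$$

The next result needs no smoothness and applies to each user law separately.

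**Theorem 2 (Lower Bound for Diverse Users).** *Suppose Assumption 1 holds and $T\ge d_1d_2$. Let the catalog consist of $e_1,\dots,e_{d_2}$ and at least $K$ zero vectors, with unit revenues. For every policy, rank $r$ and $\alpha\ge0$, some $\Phi$ with $\alpha_r\le\alpha$ and $\max_i\|\theta_i\|^2\le d_1d_2/T$ has*
$$\mathcal R_T\ge\frac{c}{\log(2d_2)}\Big(\sqrt{\mathfrak d_rT}+\min\big\{\alpha T,\sqrt{d_1d_2T}\big\}\Big).$$

If $T\ge CL^5d_1^4d_2^5$, these instances satisfy Assumption 3 and the additive term of Theorem 1 is absorbed. The choice $r=\min(d_1,d_2)$ in Theorem 1 supplies the cap $\sqrt{d_1d_2T}$. The bounds therefore match up to powers of $L$, for every $r$ and $\alpha$.

We turn to *categorical users*, for whom $q$ is uniform on $\{\sqrt{d_1}e_j:j\in[d_1]\}$. Call $\Phi$ *$(E,\alpha)$-admissible* if all utilities lie in $[-1,1]$ and some $\Phi_0$ with rows in $E$ satisfies $|p_i^\top(\Phi-\Phi_0)q|\le\alpha$ for every item and user. This implies $\alpha_{\dim E}\le\alpha$.

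**Theorem 3 (Categorical Users).** *Let $d_2\ge\max(d_1,C)$ and $k_\alpha=\min\{d_1,1+\alpha\sqrt T\}$. Policies are given $E$ and $\alpha$.*

*(a) If $T\ge(d_2L)^C$, then for every catalog and every $E$ of dimension $r\ge1$, some policy has $\mathcal R_T\le C\sqrt{rk_\alpha d_2TL}$ for all admissible $\Phi$.*

*(b) If $T\ge(d_2\log 3T)^C$, there are a catalog of at most $d_1d_2$ items and a subspace $E$ of dimension at most $3$ such that every policy has $\mathcal R_T\ge c\sqrt{k_\alpha d_2T}/(\log T)^{1/4}$ for some admissible $\Phi$.*

For fixed $r$, the generic misspecification rate and the full-rank rate together give $\min\{k_\alpha,\sqrt{d_1}\}\sqrt{d_2T}$. Part (a) improves the first factor to $\sqrt{k_\alpha}$, and part (b) shows that this is sharp.

To compare the two populations, take $r=3$, $d_2=d_1^2$ and $\alpha=d_1/\sqrt T$. Smooth users cost about $d_1^{5/4}\sqrt T$ with the subspace unknown. Categorical users cost about $d_1^{3/2}\sqrt T$ with the subspace revealed.

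---

# Supplementary Materials

## S.1 Future Directions

The rates above concern long horizons and fixed capacity. We have optimized neither the horizon thresholds nor the dependence on $K$. Theorem 1 uses the user law, and the case of an unknown law is not settled here. The policy in Theorem 3(a) needs the subspace and is not computationally efficient.

## S.2 Technical Proofs

### S.2.1 Proof of Theorem 1

The proof has three steps. We first bound the error of $\hat\Psi$ in one call (Lemmas 1–5). We then analyze Expand, Screen and Fit (Lemmas 6–8). Their accuracy guarantees hold at any rank, and the rank affects only how many users are dropped from $Q_m$. Finally, we sum the charges.

Assume $T\ge n_0$, since otherwise the bound is trivial. Fix $r$, let $E$ attain $\alpha=\alpha_r$, and put
$$\bar r=r+\frac{T\alpha^2}{d_1+d_2},\qquad\mathfrak D=\bar r(d_1+d_2)+d_2\sqrt{d_1}=\mathfrak d_r+T\alpha^2.$$
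By (2), $\|\Phi\|_F\le B$ and $\|\Phi P_E^\perp\|_F\le\alpha$. In this proof $C$ does not depend on $C_0$, and "with high probability" means with probability at least $1-CT^{-3}$. Level $m$ is *accurate* if $\mu(\mathcal F_m)\le3T^{-14}$, where
$$\mathcal F_m=\Big\{q\in Q_m:\max_{i\in A_{m-1}(q)}|\hat v_i^m(q)-v_i(q)|>\epsilon_m\Big\}.$$

**Lemma 1 (Linearization).** *The response (4) satisfies $|\tilde y|\le C$. If $\max_{j\in S}|v_j-\hat v_j|\le\epsilon\le1$, its mean given the user and the offer is within $4\epsilon^2$ of $v_i$.*

*Proof.* Clipping bounds both denominators from below. Put $x=v_i-\hat v_i$ and $\rho=\pi_0(S,v)/\pi_0(S,\hat v)\in[e^{-\epsilon},e^\epsilon]$. The bias equals $(\rho-1)(e^x-1)+(e^x-1-x)$. ∎

**Lemma 2 (Conditional Score).** *Let $W\ni e_1$ and $s=P^\perp\nabla U(q)$. Given $Pq$, each $u^\top s$ is $\sigma\|u\|$-sub-Gaussian, and $\mathbb E[(\theta^\top q)s\mid Pq]=P^\perp\theta$.*

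*Proof.* The conditional density on $Pq+W^\perp$ is proportional to $e^{-U}$. For $u\in W^\perp$, Taylor's theorem gives
$$e^{u^\top\nabla U(q)-U(q)}\le e^{\sigma^2\|u\|^2/2}e^{-U(q-u)}.$$
Integrating over the affine space proves the first claim. For almost every $Pq$, the function $(\theta^\top q)e^{-U}$ and its gradient along $W^\perp$ are integrable. That gradient therefore integrates to zero, which is the second claim. ∎

**Lemma 3 (Warm Start).** *With high probability, level $0$ is accurate, $\dim W\le1+\bar r$, and $\sqrt\lambda\,\|\Phi P^\perp\|_F\le1$.*

*Proof.* For $\|\theta\|\le B$ and a unit vector $u$, Assumption 1 gives $\mathbb E[(u^\top q)^2\mathbf 1\{|\theta^\top q|\le C\}]\ge1/2$. By (2), $F$ is therefore $c$-strongly convex on the constraint set. Also $\mathbb E\hat H=\nabla F(\Phi)$, and each entry of $\hat H-\mathbb E\hat H$ is $C/\sqrt{n_0}$-sub-Gaussian. As $n_0\delta^2=\ell d_1d_2$, with high probability
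$$\|\tilde\Phi-\Phi\|_F\le C\sqrt{d_1d_2L/n_0}\le\delta.$$

Hence $\|\Phi P^\perp\|_F\le\|\Phi-\tilde\Phi P\|_F\le3\delta\le\lambda^{-1/2}$. Outside a set of measure $T^{-14}$, all unclipped utility errors are at most $C\delta\sqrt{d_2L}\le\epsilon_0$. Assumption 3 accounts for clipping.

If $\alpha\le\delta$, then $\|\tilde\Phi P_E^\perp\|_F\le2\delta$, so at most $r$ singular vectors are kept. Otherwise $T\alpha^2\ge\ell d_1d_2$, so $\bar r\ge\min(d_1,d_2)$. ∎

In Lemmas 4–8 we fix a call at level $m$ of length $n=n_m\le T$. Since $G\ge\sqrt T$, this forces $\epsilon_m^2\ge1/T$. We condition on the past, and suppose that the warm start succeeded and level $m-1$ is accurate. Let $n'$ be the number of records and $D\le d_1d_2$ the dimension of $\phi$.

Let $\mathcal Z$ be generated by the projections $Pq_t$ and the random choices of candidates during the call. All offers, recording decisions and Gram matrices are $\mathcal Z$-measurable. Given $\mathcal Z$, the recorded pairs $(q_t,\tilde y_t)$ are independent, and $q_t$ has its conditional law given $Pq_t$.

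**Lemma 4 (Number of Records).** *With high probability, $n'\le CDL/\tau^2$. The probability that a fresh user would trigger a record under the final $\Gamma$ has expectation at most $CDL/(n\tau^2)$.*

*Proof.* Each record multiplies $\det\Gamma$ by at least $1+\tau^2$. With high probability all $\|Pq_t\|^2\le Cd_1L$, and then $\log\det\Gamma\le CDL$. This proves the first claim and shows that $\mathbb En'\le CDL/\tau^2$. The triggering probability is nonincreasing during the call, and its expected sum over the $n$ rounds is $\mathbb En'$. ∎

**Lemma 5 (Error Decomposition).** *Put $b_t=\mathbb E[\tilde y_t\mid\mathcal Z,q_t]-v_{i_t}(q_t)$. On a $\mathcal Z$-measurable event of high probability,*
$$\sigma\Big(\sum_t\mathbb E[b_t^2\mid\mathcal Z]\Big)^{1/2}\le\frac{\eta}{200\tau},\qquad V^{1/2}(\hat\Psi-\Phi P^\perp)=\Delta+Z.$$
*Here $\Delta$ is $\mathcal Z$-measurable with $\|\Delta\|_F\le1+\eta/(200\tau)$. Given $\mathcal Z$, each $\langle Z,X\rangle$ is $C\|X\|_F$-sub-Gaussian.*

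*Proof.* By Lemma 1, $|b_t|\le16\epsilon_m^2+g(q_t)$, where $g=(C+\max_i|v_i|)\mathbf 1_{\mathcal F_{m-1}}$. Cauchy–Schwarz gives $\mathbb Eg^2\le CLT^{-7}\le CT^{-6}$. By Markov's inequality and a union bound, with high probability $\mathbb E[g(q_t)^2\mid Pq_t]\le T^{-2}$ in every round. Then $\mathbb E[b_t^2\mid\mathcal Z]^{1/2}\le17\epsilon_m^2$. The first claim follows, because Lemma 4 gives
$$\tau\sqrt{n'}\,\epsilon_m^2\le C\sqrt{d_1d_2L}\;\epsilon_0\ell\eta=C\eta\sqrt L/\ell.$$

Let $\zeta_t=\tilde y_ts_t-\mathbb E[\tilde y_ts_t\mid\mathcal Z]$. By Lemma 2 the decomposition holds with
$$\Delta=V^{-1/2}\Big(\sum_tp_{i_t}\mathbb E[b_ts_t\mid\mathcal Z]^\top-\lambda\Phi P^\perp\Big),\qquad Z=V^{-1/2}\sum_tp_{i_t}\zeta_t^\top.$$
The matrix with columns $V^{-1/2}p_{i_t}$ has norm at most one. Also $\|\mathbb E[b_ts_t\mid\mathcal Z]\|\le\sigma\mathbb E[b_t^2\mid\mathcal Z]^{1/2}$. With Lemma 3, these facts bound $\Delta$. Since $\tilde y_t$ is bounded, each $u^\top\zeta_t$ is conditionally $C\|u\|$-sub-Gaussian. Conditional independence gives the claim on $Z$. ∎

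Let $P'$ be the projection after an Expand step. A user is *stalled* in that step if more than half of their uncleared active items have $\|P'^\perp\theta_i\|>\eta/4$.

**Lemma 6 (Expand).** *With high probability, Expand adds at most $\bar r$ directions and the stalled users have measure at most $2f$. Here $f\ge0$ is a random variable with $\mathbb Ef\le C\bar rL/(n\tau^2)$.*

*Proof.* A net argument gives $\|Z\|\le C\sqrt{d_1+d_2+L}$ with high probability, so $\|\Delta+Z\|\le\beta$. By Weyl's inequality, the number of added directions is at most the number of singular values of $V^{1/2}\Phi P^\perp$ above $\beta$. This matrix is the sum of a matrix of rank at most $r$ and $V^{1/2}\Phi P_E^\perp P^\perp$. The latter has squared Frobenius norm at most $(\lambda+T)\alpha^2\le2T\alpha^2$. The count is thus at most $r+2T\alpha^2/\beta^2\le\bar r$.

Thresholding also gives $\|V^{1/2}\Phi P'^\perp\|\le3\beta$. Define the unobserved matrix $M=\beta^2I+\sum_t\theta_{i_t}\theta_{i_t}^\top$. Then $P'^\perp MP'^\perp\preceq10\beta^2I$. Since $\Gamma\preceq V$,
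$$\|P'^\perp\theta_i\|\le4\beta\min\big\{\|\theta_i\|_{M^{-1}},\|p_i\|_{\Gamma^{-1}}\big\}.$$
So a residual above $\eta/4$ forces both norms above $\tau$. Let $f$ be the probability that a fresh user has a candidate with both norms above $\tau$. The stalled users have measure at most $2f$.

During the call, any round whose candidate has both current norms above $\tau$ is recorded, and multiplies $\det M$ by at least $1+\tau^2$. Fischer's determinant inequality for the blocks $E$ and $E^\perp$ gives
$$\log\det(M/\beta^2)\le r\log(1+TB^2)+T\alpha^2/\beta^2\le C\bar rL.$$
There are therefore at most $C\bar rL/\tau^2$ such rounds. Their conditional probability is nonincreasing, which bounds $\mathbb Ef$ as in Lemma 4. ∎

**Lemma 7 (Screen).** *With high probability, Screen clears every covered item with $\|P^\perp\theta_i\|\le\eta/4$ and no item with $\|P^\perp\theta_i\|>\eta$.*

*Proof.* Condition on $\mathcal Z$ for both calls and fix a covered item. Put $x=\|P^\perp\theta_i\|$ and $a=\eta/100$. By Lemma 5, $\hat\Psi_j^\top p_i=u_j+z_j$, where $u_j$ is now fixed and $\|u_j-P^\perp\theta_i\|\le\tau+\eta/200\le a$. The vectors $z_1,z_2$ are independent and $C\tau$-sub-Gaussian in every unit direction. With high probability, for all covered items,
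$$|\langle u_1,z_2\rangle|+|\langle u_2,z_1\rangle|\le2(x+a)a,$$
$$|\langle z_1,z_2\rangle|\le C\tau\sqrt L\,\|z_2\|\le C\tau^2L\sqrt{d_1}\le a^2.$$
The statistic is then within $4xa+4a^2$ of $x^2$. It is below $\eta^2/4$ if $x\le\eta/4$, and above $\eta^2/4$ if $x>\eta$. ∎

**Lemma 8 (Fit).** *If every cleared item has $\|P^\perp\theta_i\|\le\eta$, then level $m$ is accurate with high probability.*

*Proof.* We first show that, with high probability,
$$\sum_t(p_{i_t}^\top X\bar q_t)^2\le CL\|V^{1/2}X\|_F^2\quad\text{for all }X\in\mathbb R^{d_2\times d_1}.\tag{5}$$
Fix $\|X\|_F=1$. For every round of the call, recorded or not, let
$$Y_t=\max_i\big[(p_i^\top X\bar q_t)^2-4\sigma^2L\|X^\top p_i\|^2\big]_+.$$
Assumption 1 and Jensen's inequality give $\mathbb E\exp\{(u^\top\bar q_t)^2/(4\sigma^2)\}\le3$ for unit $u$. Since $\|X^\top p_i\|^2\le d_2$,
$$\mathbb Ee^{Y_t/(4\sigma^2d_2)}\le1+3Ne^{-L}\le1+1/T.$$
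The $Y_t$ are independent, so $\mathbb P(\sum_tY_t>4\sigma^2d_2x)\le e^{1-x}$.

A union bound now gives $\sum_tY_t\le Cd_1d_2^2L=C\lambda L$ on an $e^{-CL}$-net of the unit sphere. This proves (5) on the net. With high probability $\|\bar q_t\|^2\le Cd_1L$ for all $t$. Both sides of (5) are then $e^{CL}$-Lipschitz on the sphere, and the right side is at least one. A sufficiently fine net therefore proves (5).

Now condition on $\mathcal Z$ and fix $\phi$ with $\|\phi\|_{\Gamma^{-1}}\le\eta$. Put $a_t=\langle\phi,\Gamma^{-1}\phi_t\rangle$ and $H=\sum_ta_tp_{i_t}\bar q_t^\top$. Then $\sum_ta_t^2\le\eta^2$, and (5) gives $\|V^{-1/2}H\|_F\le C\eta\sqrt L$ by duality. We have
$$
\begin{aligned}
\langle\hat\vartheta-\Phi P,\phi\rangle={}&-\langle\Phi P,\Gamma^{-1}\phi\rangle+\sum_ta_t\mathbb E[b_t\mid\mathcal Z]\\
&+\sum_ta_t\big(\tilde y_t-\mathbb E[\tilde y_t\mid\mathcal Z]\big)-\langle\Delta+Z,V^{-1/2}H\rangle.
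\end{aligned}
$$
By Lemma 5 and Hoeffding's inequality, the four terms have sizes at most $B\eta$, $\eta$, $C\eta\sqrt L$ and $C\eta L$, except with probability $T^{-17}/N$. Their total is at most $\epsilon_m/2$.

By Fubini's theorem and Markov's inequality, with high probability this bound holds for all active items of all $q\in Q_m$ outside a set of measure $T^{-14}$. Outside another such set, every cleared item has $|\theta_i^\top P^\perp q|\le C\eta\sqrt L\le\epsilon_m/2$. Clipping accounts for a third such set. ∎

**Completion of the proof.** Condition on a successful warm start, and let a run continue for $T$ rounds without restarting. The conclusions above hold for all its completed calls with probability $1-CT^{-2}$. At most $CL$ levels begin, so on this event $\dim W\le CL^2\bar r$.

Suppose a user is not stalled in an Expand step, and all their active items are covered in the next Screen. Then at least half of their uncleared active items become cleared. After $J$ such repetitions none remain. A user can thus be dropped from $Q_m$ only by stalling, by having an uncovered active item, or by failing the norm condition after Fit. Lemmas 4 and 6 give, for each completed level,
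$$\mathbb E\mu(Q_{m-1}\setminus Q_m)\le\frac{CL\{J\bar r\beta^2+J\ell^2d_2\sqrt{d_1}+L^2\bar rd_2\}}{n_m\eta^2}+\frac C{T^2}\le\frac{\ell^6\mathfrak D}{G\epsilon_m}.$$

Level $m$ consists of $3J+1$ calls, so its rounds with $q\in Q_{m-1}$ are charged at most $CLG$ in total. A user dropped at level $m$ is charged $2\epsilon_m$ in any later round. The expected charge of the run is therefore at most
$$\ell^2G+\ell^7\mathfrak DT/G.$$

Let $G_*$ be the first scale that is at least $\sqrt{\ell^5\mathfrak DT}$. By Markov's inequality, each run with $G\ge G_*$ is abandoned with conditional probability at most $1/4$. Every run is charged at most $9\ell^2G$. The expected total charge is thus at most
$$C\ell^2G_*\sum_{j\ge0}2^j4^{-j}\le C\ell^{9/2}\sqrt{\mathfrak DT}.$$

Finally, consider a round charged $\epsilon_k$. Except with probability $CT^{-2}$, its user lies outside $\mathcal F_0\cup\dots\cup\mathcal F_k$. Then (1) and (3) show that an optimal assortment survives and that the regret is at most $4\epsilon_k$. The warm start adds at most $n_0+d_2^2$. Since ESF does not use $r$, we may minimize over it. ∎

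### S.2.2 Proof of Theorem 2

Two elementary facts are used here and in Section S.2.3.

**Swap bound.** Let revenues be one and utilities lie in $[-1,1]$. Suppose $j\notin S$, and either $|S|<K$ or $S$ contains an item of utility at most $v_j-g$, where $0<g\le2$. Adding or swapping in $j$ shows that $S$ has regret at least $cg$.

**Divergence bound.** The MNL laws on $S$ with utilities $v$ and $v'$ have KL divergence at most $\frac12\max_{i\in S}|v_i-v_i'|^2$. This holds because the second derivative of the log-partition function along a segment is a variance.

For the catalog of Theorem 2, the vectors $\theta_1,\dots,\theta_{d_2}$ are the rows of $\Phi$. Histories include the policy's random seed.

**Lemma 9 (Estimation Cost).** *Let $a\le d_2$, $b\le d_1$ and $0<\rho\le\sqrt{ab/T}$. For every policy, some $\Phi$ supported on the upper-left $a\times b$ block, with rows of norm at most $\rho$, has $\mathcal R_T\ge c\rho T/\log(2a)$.*

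*Proof.* Define $h$ by $\mathbb P(|\mathcal N(0,1)|>h)=1/(4a)$, so that $h>1$ and $h^2\asymp\log(2a)$. The interval $I=[h+1/h,h+2/h]$ has Gaussian measure at least $c/a$. Give the block independent $\mathcal N(0,\gamma^2)$ entries, where $\gamma=c_1\rho/(h\sqrt b)$ and $c_1$ is small.

Fix a round $t$, and let $z$ be the projection of $q_t$ onto the first $b$ coordinates. By Paley–Zygmund and Markov, $b/2\le\|z\|^2\le Cb$ with probability at least $c$. Condition on such a $q_t$, which is independent of $\Phi$ and the past. Put $u=z/\|z\|$ and $\xi_j=u^\top\theta_j/\gamma$. Let $\mathrm{reg}(\Phi)$ be the conditional expected regret in round $t$.

Call $\Phi$ *typical* if $|\xi_j|\le h$ and $\|\theta_j\|\le C\gamma h\sqrt b$ for all $j\le a$. This has prior probability at least $1/2$. For $x\in I$, obtain $\Phi^{j,\pm x}$ by replacing $\xi_j$ with $\pm x$. If $\Phi$ is typical, these matrices have rows of norm at most $\rho$, and their utilities at $q_t$ lie in $[-1,1]$.

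The divergence of the history under a typical $\Phi$ from that under $\Phi^{j,\pm x}$ is at most
$$8h^2\gamma^2\,\mathbb E_\Phi\sum_{s<t}\mathbf 1\{j\in S_s\}(u^\top q_s)^2.$$
Summed over $j$, this is at most $8h^2\gamma^2KT\le8c_1^2Ka$. By Pinsker's inequality, for at least half of the indices $j$, both alternatives are within total variation $1/4$ of $\Phi$.

By the swap bound, omitting $j$ under $\Phi^{j,x}$ costs at least $c\gamma\sqrt b/h$. So does offering $j$ under $\Phi^{j,-x}$. For those indices, therefore,
$$\mathrm{reg}(\Phi^{j,x})+\mathrm{reg}(\Phi^{j,-x})\ge c\gamma\sqrt b/h.$$

Resampling $\xi_j$ preserves the prior, and the events $\{|\xi_j|\in I,\ \max_{k\ne j}|\xi_k|\le h\}$ are disjoint. Summing over $j$ and integrating over $x$ and typical $\Phi$ gives
$$\mathbb E\big[\mathrm{reg}(\Phi)\mathbf 1\{\max_j\|\theta_j\|\le\rho\}\big]\ge\frac12\cdot\frac a2\cdot\frac ca\cdot\frac{c\gamma\sqrt b}h\ge\frac{c\rho}{h^2}.$$
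Average over $q_t$ and sum over $t$. ∎

**Lemma 10 (Search Cost).** *If $d_2\ge C$, then for every policy some rank-one $\Phi$ with $\max_i\|\theta_i\|^2\le d_1d_2/T$ has $\mathcal R_T\ge c\sqrt{d_2\sqrt{d_1}\,T/\log(2d_2)}$.*

*Proof.* Put $h=\log(2d_2)$ and $\epsilon^2=c_1d_2\sqrt{d_1}/(Th)$, with $c_1$ small. Draw $w$ uniformly from $\{\pm\epsilon/\sqrt{d_1}\}^{d_1}$. By symmetry and Paley–Zygmund, $\mathbb P(\epsilon/2\le w^\top q\le C\epsilon)\ge\omega$ for a constant $\omega>0$. We may assume $C\epsilon\le1$.

Let $n=\lceil8KT/(\omega d_2)\rceil\le\omega T/4$, and let $N_j$ count the offers of item $j$. Under the law $\mathbb P_0$ given by $\Phi=0$, some $j\le d_2$ has $\mathbb P_0(N_j>n)\le\omega/8$. Take $\Phi=e_jw^\top$.

Let $I_t$ indicate the first $n$ rounds in which $j$ is offered. Consider the censored model in which its utility is $I_tw^\top q_t$, and let $\bar{\mathbb P}$ be the law of the history, averaged over $w$. Censoring does not change the probability of $\{N_j>n\}$.

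In this model, if $x_t$ is determined by $w$ and the history before round $t$, then
$$\mathbb E\sum_tI_t(x_t^\top q_t)^{2k}\le\frac{CTh^k}{d_2}\,\mathbb E\max_t\|x_t\|^{2k},\qquad k=1,2.\tag{6}$$
To see this, split at $(x_t^\top q_t)^2=4\sigma^2h\|x_t\|^2$. Below the threshold use $\sum_tI_t\le n$. Above it, each round contributes at most $C\,\mathbb E\|x_t\|^{2k}/d_2$.

By the divergence bound and (6), the mutual information between $w$ and the history is at most $CTh\epsilon^2/d_2$. Let $\hat w_t$ be the posterior mean. The prior is $\epsilon/\sqrt{d_1}$-sub-Gaussian in each unit direction. The variational formula for divergence therefore bounds $\mathbb E\|\hat w_T\|^2$ by $2\epsilon^2/d_1$ times the mutual information. By Doob's inequality,
$$\mathbb E\max_t\|\hat w_t\|^2\le CTh\epsilon^4/(d_1d_2).$$

When $I_t=1$, the predictive law of the choice differs from the null law only through the probability of choosing $j$. By Taylor's theorem, that difference is at most $|\hat w_{t-1}^\top q_t|$ plus the posterior mean of $(w^\top q_t)^2$. The chain rule, the chi-square bound on Bernoulli divergence, and (6) give
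$$\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb P_0)\le C\,\mathbb E\sum_tI_t\big\{(\hat w_{t-1}^\top q_t)^2+(w^\top q_t)^4\big\}\le C\epsilon^4h^2\Big(\frac{T^2}{d_1d_2^2}+\frac T{d_2}\Big)\le Cc_1^2.$$

Hence $\mathbb P(N_j>n)\le\omega/4$ and $\mathbb EN_j\le\omega T/2$ in the uncensored model. In expectation, at least $\omega T/2$ rounds have $w^\top q_t\in[\epsilon/2,1]$ and $j\notin S_t$. Each costs at least $c\epsilon$. ∎

To prove Theorem 2, apply Lemma 9 with $(a,b)=(r,d_1)$ and $(d_2,r)$, taking $\rho=\sqrt{ab/T}$. These instances have $\alpha_r=0$. If $\alpha>0$, apply it again with $(a,b)=(d_2,d_1)$ and $\rho=\min\{\alpha,\sqrt{d_1d_2/T}\}$, which ensures $\alpha_r\le\alpha$. Lemma 10 supplies the term $d_2\sqrt{d_1}$, and when $d_2<C$ that term is at most $Crd_1$. Take the largest of these bounds. ∎

### S.2.3 Proof of Theorem 3

#### Part (a)

If $1+\alpha\sqrt T>d_1$, replace $(E,\alpha)$ by $(\mathbb R^{d_1},0)$. We may thus assume $k:=k_\alpha=1+\alpha\sqrt T$. Here "polynomial" means bounded by a fixed power of $d_2L$. The horizon condition lets us assume that every such quantity is at most $T^{1/4}$.

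For a user $q$ of type $j$, put $\phi_{ji}=p_i(P_Eq)^\top$, which has dimension $D=rd_2$. Then $v_{ji}=\langle\Phi_0,\phi_{ji}\rangle+\delta_{ji}$ with $|\delta_{ji}|\le\alpha$. The policy first runs elimination, and then searches a small cover of the possible biases.

**Step 1: elimination.** Choose a basis of items with maximal determinant, so that every item has coefficients in $[-1,1]$. Offer these items singly to each type and invert the logistic function. In polynomially many rounds, this estimates all utilities to any prescribed inverse-polynomial accuracy, with probability $1-1/T$.

Then run phases of doubling length $n$. The first has a sufficiently large polynomial length, and the last has length in $(T/(8k),T/(4k)]$. Let $A_j$ be the union of the surviving assortments for type $j$. In each phase, choose distributions $\nu_j$ on $A_j$ that maximize the determinant of
$$\Sigma=\frac1{d_1}\sum_{j,i}\nu_j(i)\phi_{ji}\phi_{ji}^\top$$
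on the span of the active features. Put $h_j=\max\{1,\max_{i\in A_j}\|\phi_{ji}\|_{\Sigma^{-1}}\}$. First-order optimality gives $d_1^{-1}\sum_jh_j^2\le2D$.

For a user of type $j$, draw $i\sim\nu_j$ and offer a surviving assortment containing $i$. Form (4) using the previous estimates, clipped to $[-1,1]$. At the end of the phase set $\hat v_{ji}=\langle\phi_{ji},\Sigma^{-1}n^{-1}\sum_t\phi_t\tilde y_t\rangle$.

Let $s=\sqrt{L/n}$, and suppose the bias of (4) is at most $s+\alpha$. Since $n\ge d_1DL$, Bernstein's inequality gives, with probability $1-T^{-2}$,
$$\big|\hat v_{ji}-v_{ji}-\langle\xi,\Sigma^{-1/2}\phi_{ji}\rangle\big|\le Ch_js+\alpha\quad\text{for all }j\text{ and }i\in A_j.\tag{7}$$
Here $\xi=\Sigma^{-1/2}\mathbb E[\phi_t(\tilde y_t-\langle\Phi_0,\phi_t\rangle)]$ satisfies $\|\xi\|\le s+2\alpha$. The errors for type $j$ are therefore at most $C_1h_j(s+\alpha)$, and we eliminate as in (3) with this width.

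By Lemma 1, the bias in the next phase is at most $Cd_1D(s+\alpha)^2$. Both $s$ and $\alpha\le d_1/\sqrt T$ are below $c/(d_1D)$, so the supposition holds by induction. The total regret of this step is at most
$$C\sqrt T+C\sum_nn\sqrt D\,(\sqrt{L/n}+\alpha)\le C\sqrt{DLT}+C\sqrt D\,\alpha T/k\le C\sqrt{DLT}.$$

**Step 2: covering the bias.** Use the quantities of the last phase, so that $s^2\asymp kL/T$ and $\|\xi\|^2/s^2\le Ck$. The vectors $x_{ji}=\Sigma^{-1/2}\phi_{ji}/h_j$, $i\in A_j$, lie in the unit ball.

Start with $\xi'=0$. While some $|\langle\xi-\xi',x_{ji}\rangle|>s$, add $sx_{ji}$ to $\xi'$ with the sign of that inner product. Each step lowers $\|\xi-\xi'\|^2$ by at least $s^2$. The final $\xi'$ therefore belongs to a known list of at most $(2Nd_1+1)^{Ck}$ vectors.

Each vector $\xi'$ in the list defines a policy, which offers the best surviving assortment under the utilities $\hat v_{ji}-h_j\langle\xi',x_{ji}\rangle$. This class $\Pi$ has $\log|\Pi|\le CkL$. By (1) and (7), one of its members has total regret at most
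$$CT(\sqrt D\,s+\alpha)\le C\sqrt{DkLT},$$
where we used $\alpha T\le k\sqrt T$ and $k\le d_2$.

**Step 3: competing with $\Pi$.** Expand $R(S,\cdot)$ to first order around the last estimates. The utilities are exactly linear in $p_i$. Hence, for each type and each surviving $S$,
$$|R(S,v(q))-\langle\psi_S,(1,\Phi q)\rangle|\le\zeta:=Cd_1D(s+\alpha)^2,$$
for a known type-dependent vector $\psi_S\in\mathbb R^d$, where $d=d_2+1$. Note that $\zeta T$ is polynomial.

Run exponential weights over $\Pi$ with rate $\gamma/d$, where $\gamma=\sqrt{kdL/T}\le1/2$. Let $\nu_t$ be the induced law on assortments for the current type. With probability $1-\gamma$ sample from $\nu_t$, and otherwise sample from a Kiefer–Wolfowitz design for the vectors $\psi_S$. Let $\Lambda_t$ be the resulting second-moment matrix, inverted on its range. With realized revenue $Y_t\in[0,1]$, use the reward estimates $\hat Y_t(S)=\psi_S^\top\Lambda_t^{-1}\psi_{S_t}Y_t$.

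Since $\|\psi_S\|^2_{\Lambda_t^{-1}}\le d/\gamma$, we have $|\hat Y_t(S)|\le d/\gamma$, and its bias is at most $2\zeta\sqrt{d/\gamma}$. Also $\mathbb E\sum_S\nu_t(S)\hat Y_t(S)^2\le2d$. Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, to the sum of the weights. This bounds the regret against each member of $\Pi$ by
$$\frac{d\log|\Pi|}\gamma+3\gamma T+4\zeta T\sqrt{d/\gamma}\le C\sqrt{kd_2LT}.$$
The last term on the left is absorbed because it is at most $T^{1/4}$ times a polynomial quantity. Adding the three steps proves (a). ∎

#### Part (b)

Put
$$n=\lfloor(d_2-3)/2\rfloor,\qquad m=\max\big\{1,\min\{d_1,\lfloor\alpha\sqrt{T/\log T}\rfloor\}\big\},\qquad\epsilon=c_1\sqrt{mn/T},$$
with $c_1$ small. Since $m\ge ck_\alpha/\sqrt{\log T}$, it suffices to prove $\mathcal R_T\ge c\epsilon T$.

**Step 1: construction.** Divide the types into $m$ groups, each of probability at most $2/m$, and put $x_g=g/m$. For each group $g$, independently draw a uniformly random orthonormal family $f_{g1},\dots,f_{gn}$ in $\mathbb R^{2n}$. Let $P_g$ project onto its span. Item $(g,i)$ has unit revenue and features $(f_{gi},1,x_g,x_g^2)$, padded with a zero if necessary. Let $E$ be spanned by $1,x_h,x_h^2$, viewed as functions of the user's type through its group $h$.

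Given hidden indices $\mathbf i=(i_1,\dots,i_m)\in[n]^m$, put $u_g=\epsilon f_{gi_g}$ and $u=\sum_gu_g$. A user in group $h$ assigns item $(g,i)$ the utility
$$-\tfrac12(x_g-x_h)^2+f_{gi}^\top\{u_h+2(I-P_h)u\}.\tag{8}$$
For each type this is linear in the item features, so it defines a matrix $\Phi$.

If $g=h$, then (8) equals $\epsilon\mathbf 1\{i=i_h\}$ and reveals nothing about other groups. If $g\ne h$, call the item *foreign*. The horizon condition gives $2m\epsilon\le1/(4m^2)$, so foreign items have utility in $[-1,-1/(4m^2)]$. By the swap bound, offering a foreign item costs at least $c/m^2$, and omitting $(h,i_h)$ costs at least $c\epsilon$.

**Step 2: admissibility.** Replacing the braces in (8) by $u$ gives a matrix $\Phi_0$ with rows in $E$. The difference in utility is
$$\epsilon\sum_{l\ne h}f_{gi}^\top(I-2P_h)f_{li_l}.\tag{9}$$
This vanishes when $m=1$, so suppose $m\ge2$.

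Given the frames of groups $g$ and $h$, the terms with $l\notin\{g,h\}$ are independent and $C/\sqrt n$-sub-Gaussian. For the term $l=g\ne h$, note that $P_h$ is an independent uniform projection onto half the dimensions. For a fixed unit $x$, the Johnson–Lindenstrauss bound gives $|1-2\|P_hx\|^2|\le C\sqrt{\log T/n}$ with probability $1-T^{-3}$. Polarization extends this to that term.

By a union bound, for each fixed $\mathbf i$, with probability at least $1/2$ all the quantities (9) have absolute value at most
$$C\epsilon\sqrt{m\log T/n}\le m\sqrt{\log T/T}\le\alpha.$$
We can therefore fix the frames so that at least half of the vectors $\mathbf i$ are admissible.

**Step 3: regret.** Modify a given policy so that, after $n_1=\lceil T/(mn)\rceil$ rounds containing a foreign item, it deletes foreign items from all later offers.

Fix a group $h$, and compare the instance $\mathbf i$ with the one in which $u_h$ is set to zero. The latter does not depend on $i_h$. Utilities differ by at most $2\epsilon$. They differ only in rounds that contain a foreign item or offer $(h,i_h)$ to group $h$. Averaged over $i_h$, the divergence of the history under the zeroed instance from that under $\mathbf i$ is thus at most
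$$C\epsilon^2\{n_1+KT/(mn)\}\le Cc_1^2.$$

Take $\mathbf i$ uniform. By Pinsker's inequality, in any round the modified policy offers the current user's best item with probability at most $K/n+Cc_1\le1/8$. For some admissible $\mathbf i$, it therefore does so at most $T/4$ times in expectation, and at most $T/2$ times with probability at least $1/2$.

Couple the two policies until they first differ. On that event, the original policy either misses the best item at least $T/2$ times or offers a foreign item at least $n_1$ times. Its regret is at least $c\min\{\epsilon T,n_1/m^2\}$. The horizon condition gives $\epsilon\le1/(m^3n)$, so this is at least $c\epsilon T$. ∎
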